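\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\alg}{\mathsf{A}}
\newcommand{\wh}{\widehat}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{0.9\textwidth}
  \textbf{#1}\par\smallskip #2\end{minipage}}\end{center}}

\title{Training-conditional Coverage of the\\
  Multi-environment Jackknife-minmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
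The multi-environment jackknife-minmax of Duchi, Gupta, Jiang and Sur covers
a $1-\alpha$ fraction of the examples in one new environment with probability
at least $1-\delta$. In use, it is fit once and sent to many new
environments. We ask what fraction of those it misses. For every symmetric
fitting algorithm, the probability that it misses a fraction $\gamma$ or more
is at most $\min\{\delta/\gamma,\,(1-\gamma)/(1-\delta)\}$. With many
training environments, this bound is sharp to within a factor of two for all
$\gamma>\delta$, and to within a factor $1+o(1)$, uniformly in $\gamma$, as
$\delta\to0$. The extremal algorithms are empirical risk minimization and a
learner of subspaces over a finite field. Thus the jackknife-minmax,
including its classical single-environment version, lacks distribution-free
training-conditional coverage, although its coverage cannot collapse as that
of the jackknife+ can. We also show that leaving out $p$ environments at a
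time controls exactly $p$ moments of the missed fraction. Keeping that
fraction below $\gamma$ with probability $1-\eta$ then takes
$(1+o(1))(p!/\eta)^{1/p}/\gamma$ training environments as $\gamma,\eta\to0$.
\end{abstract}

\section{Introduction}

In predictive inference, a statistician turns a training sample into a set
mapping $\wh C$ that should contain future responses. The standard
guarantees~\cite{Barber21} concern one future example. When data arrive in
environments, such as electrodes, hospitals or camera traps, one example is
the wrong unit, because each new environment brings a whole sample. Duchi et
al.~\cite{Duchi25} therefore require $\wh C$ to cover most of that sample
with high probability. They prove that a leave-one-environment-out version of
the jackknife-minmax does so, and they observe that the corresponding
jackknife+ does not.

The same concern arises one level up, since there is rarely just one new
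environment. The species classification experiment of~\cite{Duchi25}
calibrates on 50 cameras and applies the result to 169 others. It reports the
fraction of cameras covered, averaged over repeated draws of the training
cameras. An ecologist gets only one draw. The minmax construction carries
coverage from one example to a whole environment; we ask whether it also
carries coverage from one environment to the whole population of
environments.

\subsection{Problem Setting}

Environment $i$ contributes a sample
$Z^i=\{(X^i_j,Y^i_j)\}_{j=1}^{n_i}$ of points in $\mathcal X\times\mathcal Y$.
We assume that $Z^1,Z^2,\ldots$ are i.i.d. The sizes $n_i$ may be random, and
the examples within a sample may be arbitrarily dependent. The first $m$
samples are used for training. Fix $\alpha\in(0,1)$, and say that a set
mapping $C$ \emph{covers} a sample $Z=\{(X_j,Y_j)\}_{j=1}^n$ if
$Y_j\in C(X_j)$ for at least $(1-\alpha)n$ indices $j$. Otherwise $C$
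\emph{misses} $Z$.

\begin{definition}
The \emph{failure rate} of a mapping $\wh C$ built from $Z^1,\ldots,Z^m$ is
\[
  M:=\P\bigl(\wh C\text{ misses }Z^{m+1}\bigm| Z^1,\ldots,Z^m\bigr).
\]
\end{definition}
\noindent
By the law of large numbers, $M$ is the long-run fraction of new environments
that $\wh C$ misses. The $(\alpha,\delta)$-coverage of~\cite{Duchi25} says
that $\E[M]\le\delta$. A user who trains once needs control of the tail of
$M$.

\begin{definition}\label{def:deploy}
The mapping $\wh C$ provides \emph{$(\alpha,\gamma,\eta)$-coverage} if
$\P(M\ge\gamma)\le\eta$.
\end{definition}
\noindent
A method run at level $\delta$ has \emph{training-conditional coverage} if,
for each $\gamma>\delta$, one may take $\eta\to0$ as $m\to\infty$, uniformly
over distributions and fitting algorithms. Our answers involve the minimum
and the product of two ratios:
\begin{equation}\label{eq:br}
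  b(\delta,\gamma):=\min\Bigl\{\frac{\delta}{\gamma},\,
  \frac{1-\gamma}{1-\delta}\Bigr\},
  \qquad
  r(\delta,\gamma):=\frac{\delta}{\gamma}\cdot\frac{1-\gamma}{1-\delta}.
\end{equation}
For $\delta<\gamma<1$ we have $b^2\le r<b<1$.

\subsection{Main Contributions}

\begin{enumerate}
\item We determine the worst-case tail of the failure rate of the
  jackknife-minmax. It is at most $b(\delta,\gamma)$ for every $m$
  (Theorem~\ref{thm:upper}). As $m\to\infty$ it is at least $b/2$, and it is
  $(1-o(1))b$ uniformly in $\gamma$ as $\delta\to0$
  (Theorem~\ref{thm:lower}). In particular, the method does not have
  training-conditional coverage.
\item We introduce a leave-$p$-out jackknife-minmax. The first $p$ moments of
  its failure rate are no larger than if all $m$ environments had been held
  out (Theorem~\ref{thm:p-upper}), and this fails for moment $p+1$. Its
  worst-case tail lies asymptotically between $r^p$ and $b^p$
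  (Theorem~\ref{thm:p-lower}). The lower bound applies to every method that
  reduces to the ordinary jackknife when all the fits agree.
\item We find, with the exact leading constant, how many environments these
  methods need for $(\alpha,\gamma,\eta)$-coverage (Theorem~\ref{thm:size}).
  The jackknife-minmax needs about $1/(\gamma\eta)$, whereas split conformal
  needs $\log(1/\eta)/\gamma$ calibration environments.
\end{enumerate}
The case $n_i=1$, $\alpha=1/2$ is the original jackknife-minmax of Barber et
al.~\cite{Barber21} at level $\delta$. To our knowledge, the results are new
there as well.

\subsection{Related Work}

Split conformal prediction has training-conditional coverage: with $k$
calibration scores and a threshold at the $d$th largest, the failure rate is
stochastically dominated by a $\mathrm{Beta}(d,k+1-d)$
variable~\cite{Wilks41,Vovk12}. This applies unchanged to environment-level
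scores.

The closest work is that of Bian and Barber~\cite{Bian23}. For the jackknife+
and for full conformal prediction on $m$ points at level $\delta$, they
construct algorithms with
$\P(M\ge1-m^{-2})\ge\delta-6\sqrt{\log m/m}$. Their result does not extend to
the larger minmax set, where a single good fit is enough to cover, and
Theorem~\ref{thm:upper} shows that its analogue there is false. Positive
results for leave-one-out methods assume algorithmic
stability~\cite{Liang23,Amann23}. Recent refinements of the
jackknife+~\cite{Gasparin26}, and work on hierarchical conformal
prediction~\cite{Dunn23,Lee23,Mallick26}, give guarantees that average over
the training data. For the minmax with an arbitrary algorithm, we know of no
earlier lower bound, and of no upper bound beyond Markov's inequality.

Our proofs draw on several earlier ideas. The moment bound extends the
counting argument of~\cite[Theorem~3]{Barber21}. Controlling a $p$th moment
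through $p$ extra test points is familiar from scenario optimization and
sample compression~\cite{Campi08,Zhivotovskiy17}. The second ratio in $b$
comes from R\"uger's argument for order statistics of dependent
$p$-values~\cite{Ruger78}. Section~\ref{sec:select} uses a rule that locks
onto the extreme member of a large family of independent features. We recall
this device from work on lower bounds for uniformly stable
algorithms~\cite{Stability26}, which we cite from memory and do not rely on.
Algebraic constructions in the spirit of Section~\ref{sec:span} appear
in~\cite{AdenAli23}, where codes make Markov's inequality tight for a
one-inclusion graph algorithm, and in~\cite{Ellis24}, where linear
independence over finite fields gives extremal hypergraphs.

\section{The failure rate of the jackknife-minmax}\label{sec:main}

We use the nested-set formulation of~\cite{Duchi25}. A fitting algorithm
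$\alg$ maps a collection of samples to a family $C=\{C_\tau\}_{\tau\in\R}$ of
set mappings that is increasing and right-continuous in $\tau$. We take
$\alg$ to be deterministic, measurable and symmetric in its input samples,
and we put $C_{-\infty}(x)=\bigcap_\tau C_\tau(x)$ and
$C_{\infty}(x)=\mathcal Y$. In regression, $\alg$ fits a function $f$, and
$C_\tau(x)=[f(x)-\tau,f(x)+\tau]$.

The \emph{score} $s(Z,C)$ of a sample of size $n$ is the
$\lceil(1-\alpha)(n+1)\rceil$th smallest of its residuals
$\inf\{\tau\mid Y_j\in C_\tau(X_j)\}$, or $+\infty$ if that rank exceeds $n$.
By right-continuity,
\begin{equation}\label{eq:score}
  s(Z,C)\le t\quad\text{implies that}\quad C_t\text{ covers }Z.
\end{equation}
Throughout, $d:=\lfloor\delta(m+1)\rfloor$. We assume $d\ge1$, as otherwise
the method returns all of $\mathcal Y$.

\algbox{Algorithm 1: Multi-environment jackknife-minmax~\cite{Duchi25}}{
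\textbf{Input:} samples $Z^1,\ldots,Z^m$, levels $\alpha,\delta$, algorithm
$\alg$.\par
\textbf{For} $i\in[m]$, \textbf{set} $\wh C^{-i}=\alg(\{Z^k\}_{k\ne i})$ and
$S^i=s(Z^i,\wh C^{-i})$.\par
\textbf{Set} $\wh\tau$ to the $d$th largest of $S^1,\ldots,S^m$.\par
\textbf{Return} $\wh C(x)=\bigcup_{i\in[m]}\wh C^{-i}_{\wh\tau}(x)$.}

In regression one usually reports the convex hull
$[\min_i\wh f_{-i}(x)-\wh\tau,\ \max_i\wh f_{-i}(x)+\wh\tau]$. We prove upper
bounds on $M$ for the union and lower bounds for the hull, so all results
hold for both versions.

\subsection{A finite-sample tail bound}

\begin{theorem}\label{thm:upper}
For every distribution, every $\alg$ and every $\gamma\in(0,1]$, the failure
rate of Algorithm~1 satisfies $\P(M\ge\gamma)\le b(\delta,\gamma)$.
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:upper}. The first ratio in $b$ is Markov's
inequality. The second takes over when $\gamma>\max\{\delta,1-\delta\}$, and
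it rules out collapse: the method covers at most a fraction $u$ of new
environments with probability at most $u/(1-\delta)$.

\subsection{Sharpness}

Let $W_m(\delta,\gamma)$ be the supremum of $\P(M\ge\gamma)$ over all
distributions and fitting algorithms. For a prime power $q$, define
\[
  \sigma_q:=1-\prod_{j=1}^\infty(1-q^{-j})\ \ge\ \frac1q .
\]

\begin{theorem}\label{thm:lower}
Let $0<\delta<\gamma<1$, and let $q$ be any prime power with
$1/(q-1)<b(\delta,\gamma)$. Then
\begin{equation}\label{eq:lower}
  \liminf_{m\to\infty}W_m(\delta,\gamma)\ge\max\{r(\delta,\gamma),\sigma_q\}.
\end{equation}
Consequently, $\liminf_m W_m(\delta,\gamma)\ge b(\delta,\gamma)/2$, and
\begin{equation}\label{eq:sharp}
  \lim_{\delta\to0}\ \inf_{\delta<\gamma<1}\ \liminf_{m\to\infty}
  \frac{W_m(\delta,\gamma)}{b(\delta,\gamma)}=1 .
\end{equation}
\end{theorem}
\noindent
Section~\ref{sec:examples} gives the two constructions, and
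Appendix~\ref{app:lower} completes the proof. For a sense of scale, take
$\delta=0.1$ and $m$ large. The worst-case probability of missing at least
20\% of new environments lies between $0.44$ and $0.5$. The worst-case
probability of missing at least 90\% lies between $0.098$ and $0.112$ (take
$q=11$).

The same bounds describe a finite batch. The probability that $k$ new
environments are all missed is $\E[M^k]$. For split conformal with many
calibration environments, it is at most about $\delta^k$. For the jackknife+,
it can stay near $\delta$ for every $k$~\cite{Bian23}. For the minmax, it
decays like $1/k$.

\begin{corollary}\label{cor:batch}
Let $\delta\le1/2$ and $k\ge1$. Algorithm~1 always satisfies
\[
  \E[M^k]\le\min\Bigl\{\delta,\frac{1}{(1-\delta)(k+1)}\Bigr\},
\]
and there are fitting algorithms and a distribution for which
$\liminf_m\E[M^k]\ge\frac1{2e}\min\{\delta,1/k\}$.
\end{corollary}
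\begin{proof}
We have $\E[M^k]\le\E[M]\le\delta$. Theorem~\ref{thm:upper} gives
\[
  \E[M^k]=\int_0^1k\gamma^{k-1}\P(M\ge\gamma)\,d\gamma
  \le\int_0^1k\gamma^{k-1}\frac{1-\gamma}{1-\delta}\,d\gamma
  =\frac1{(1-\delta)(k+1)}.
\]
For the lower bound, let $x=\max\{k,1/\delta\}$, let $q\in(x,2x]$ be a power
of two, and put $\gamma=1-1/q$. Then $\gamma>\delta$, and $\delta>1/q$ gives
$b(\delta,\gamma)>1/(q-1)$. Theorem~\ref{thm:lower} yields
$\liminf_m\E[M^k]\ge q^{-1}(1-1/q)^k$, which is at least $1/(2ex)$ because
$q\ge k+1$.
\end{proof}

\section{Leaving out several environments}\label{sec:p}

By Corollary~\ref{cor:batch}, the guarantee for two new environments is
hardly better than the guarantee for one. This is because only one
environment is left out at a time. For $1\le p<m$, consider the following
extension, which equals Algorithm~1 when $p=1$. It uses $\binom mp$ fits, so
it is practical only when environments are few or $p$ is small.

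\algbox{Algorithm 2: Leave-$p$-out jackknife-minmax}{
\textbf{Input:} samples $Z^1,\ldots,Z^m$, levels $\alpha,\delta$, algorithm
$\alg$, order $p$.\par
\textbf{For} $I\subset[m]$ with $|I|=p$, \textbf{set}
$\wh C^{-I}=\alg(\{Z^k\}_{k\notin I})$.\par
\textbf{For} $i\in[m]$, \textbf{set}
$S^i=\max_{I\ni i,\,|I|=p}s(Z^i,\wh C^{-I})$.\par
\textbf{Set} $\wh\tau$ to the $d$th largest of $S^1,\ldots,S^m$.\par
\textbf{Return} $\wh C(x)=\bigcup_{|I|=p}\wh C^{-I}_{\wh\tau}(x)$.}

\begin{theorem}\label{thm:p-upper}
For every distribution and every $\alg$, the failure rate of Algorithm~2
satisfies
\begin{equation}\label{eq:moments}
  \E[M^k]\le\prod_{j=0}^{k-1}\frac{d+j}{m+1+j},\qquad k=1,\ldots,p.
\end{equation}
If $p\le m+1-d$, then also, for every $\gamma\in(0,1]$,
\begin{equation}\label{eq:nocollapse}
  \P(M\ge\gamma)\le(1-\gamma)^p\binom mp\Big/\binom{m+1-d}{p}.
\end{equation}
\end{theorem}
\noindent
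The proof is in Appendix~\ref{app:upper}. The right side
of~\eqref{eq:moments} is the $k$th moment of $\mathrm{Beta}(d,m+1-d)$. This
is the law that governs split conformal when the model is fit on outside data
and all $m$ environments are used for calibration.

Let $W_{m,p}(\delta,\gamma)$ denote the worst-case value of $\P(M\ge\gamma)$
for Algorithm~2.

\begin{theorem}\label{thm:p-lower}
For fixed $p\ge1$ and $0<\delta<\gamma<1$,
\[
  r(\delta,\gamma)^p\le\liminf_{m\to\infty}W_{m,p}(\delta,\gamma)
  \le\limsup_{m\to\infty}W_{m,p}(\delta,\gamma)\le b(\delta,\gamma)^p .
\]
The lower bound still holds if the event $\{M\ge\gamma\}$ is intersected with
the event that all fits omitting at most $p$ environments are identical.
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:p-lower}. If $\gamma=\lambda\delta$ with
$\lambda>1$ fixed and $\delta\to0$, both bounds tend to $\lambda^{-p}$. So at
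small levels, the worst-case probability of exceeding the nominal failure
rate by a factor $\lambda$ is exactly $\lambda^{-p}$. Taking $\gamma=1/2$
shows that for $k>p$ and $\delta<1/2$, the moment $\E[M^k]$ can
asymptotically be as large as $2^{-k}\delta^p$. With~\eqref{eq:moments}, the
worst-case $k$th moment therefore has order $\delta^{\min\{k,p\}}$ for fixed
$k$ and $p$.

\begin{remark}
The last sentence of Theorem~\ref{thm:p-lower} shows that a different way of
combining the fits cannot avoid the bound $r^p$. When all the fits equal
$\wh f$, Algorithm~2 returns the ordinary jackknife interval
$[\wh f(x)-\wh\tau,\wh f(x)+\wh\tau]$. Any method that returns no more than
this interval in that event inherits the lower bound. Observing perfect
leave-$p$-out stability on the data at hand thus does not certify coverage.
\end{remark}

\section{Examples realizing the lower bounds}\label{sec:examples}

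The lower bounds do not require an unusual distribution. They hold for each
fixed distribution with bounded responses and a continuous environment-level
covariate, and the examples may be i.i.d.\ within environments. As
in~\cite{Bian23}, the fitting algorithm depends on $m$. After rescaling, the
requirement is as follows.

\begin{assumption}\label{as:tag}
We have $\mathcal Y=\R$, and almost surely $|Y^i_j|<1/2$ and
$\alpha(n_i+1)\ge1$. There is a measurable $e:\mathcal X\to[0,1]$ such that
$e(X^i_j)$ equals the same value $E^i$ for all $j$, and $E^i$ is uniform on
$[0,1]$.
\end{assumption}
\noindent
The condition on $n_i$ only ensures that scores are finite. Any discrete
random variable can be generated from $E^i$, and a fitted function can read
it from each covariate in the environment.

Both constructions fit $\{0,1\}$-valued functions of $e(x)$, which we write
as $\wh f_{-I}(e)$. Call $i\in[m]$ \emph{marked} if $\wh f_{-I}(E^i)=1$ for
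some $I\ni i$ with $|I|=p$.

\begin{lemma}\label{lem:mark}
Let Assumption~\ref{as:tag} hold. If at most $d-1$ indices are marked, then
\[
  M\ge\P\bigl(\wh f_{-I}(E^{m+1})=1\text{ for all }|I|=p
  \bigm|Z^1,\ldots,Z^m\bigr).
\]
\end{lemma}
\begin{proof}
If $i$ is unmarked, its residuals are the values $|Y^i_j|$, so $S^i<1/2$.
Hence $\wh\tau<1/2$. In an environment where all fits equal $1$, the interval
is $[1-\wh\tau,1+\wh\tau]$, which contains none of the responses.
\end{proof}

\subsection{Selecting among candidate predictors}\label{sec:select}

Choose $\phi_1,\ldots,\phi_L:[0,1]\to\{0,1\}$ so that
$\phi_1(E),\ldots,\phi_L(E)$ are independent Bernoulli$(\gamma)$ variables
when $E$ is uniform. Given the environments in a set $F$, let $\alg$ return
the $\phi_l$ that minimizes $\sum_{i\in F}\phi_l(E^i)$, breaking ties toward
the smallest $l$. This is empirical risk minimization for the loss
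$1\{|y-f(x)|>1/2\}$, with environments weighted equally.

\begin{proposition}\label{prop:select}
Let Assumption~\ref{as:tag} hold. Let $\pi$ be the $\Bin(m,\gamma)$ mass
function, and let $N$ be the minimum of $L$ independent $\Bin(m,\gamma)$
variables. With probability at least
\begin{equation}\label{eq:select}
  \sum_{c=0}^{\min\{d-1,\,m-p\}}\frac{\pi(c)}{\pi(c+p)}\,\P(N=c+p),
\end{equation}
all fits omitting at most $p$ environments are identical, and Algorithm~2 has
$M\ge\gamma$.
\end{proposition}
\noindent
The proof is in Appendix~\ref{app:select}. The luckiest candidate overfits.
Its lead over the runner-up has an approximately geometric tail, and a large
enough lead survives every deletion of $p$ environments.

\begin{example}
The effect appears at realistic sizes. Take $m=50$, as in the species
experiment of~\cite{Duchi25}, with $\delta=0.1$, $\gamma=0.2$, $p=1$ and only
$L=64$ candidates. Then~\eqref{eq:select} exceeds $0.3$. Split conformal with
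25 of the environments used for calibration has
$\P(M\ge0.2)\le\P(\Bin(25,0.2)\le1)<0.03$.
\end{example}

\begin{remark}
The effect also appears when all environments have the same distribution. Let
all examples be i.i.d., with $|Y|<1/2$ and with $X\in\{0,1\}^L$ having
independent Bernoulli$(\theta)$ coordinates. Use the candidates $f_l(x)=x_l$.
Take a common sample size $n$ for which $\lceil(1-\alpha)n\rceil$ and
$\lceil(1-\alpha)(n+1)\rceil$ equal the same integer $k$. Let $\phi_l(Z)$
indicate that fewer than $k$ examples of $Z$ have $x_l=0$, and choose
$\theta$ so that $\P(\phi_l(Z)=1)=\gamma$. These indicators are independent
across $l$. Under $f_l$, a sample with $\phi_l(Z)=0$ has score below $1/2$,
and a sample with $\phi_l(Z)=1$ is missed at every threshold below $1/2$. The
proof of Proposition~\ref{prop:select} then applies to the rule minimizing
$\sum_i\phi_l(Z^i)$.
\end{remark}

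\subsection{Learning a subspace}\label{sec:span}

Selection yields the product $r$, which is far below the minimum $b$ when
$\gamma$ is near one. For $\gamma=1-\delta$, these are about $\delta^2$ and
$\delta$. Linear algebra closes the gap when $p=1$.

From $E^i$, generate a uniform vector $v^i\in\F_q^m$ and an independent type
$w^i\in\{0,1,*\}$ with probabilities $a_0,a_1,a_*$. Given the environments in
$F$, let $\alg$ return
\[
  f(v,w)=\begin{cases}
    1\{v\notin\operatorname{span}(v^i:i\in F)\}&\text{if }w=*,\\
    w&\text{if }w\in\{0,1\}.
  \end{cases}
\]
The essential case is $a_*=1$. With probability about $1/q$, the $m$ training
vectors satisfy a linear relation. That relation typically involves all but a
$1/q$ fraction of them, and each vector involved lies in the span of the
others. The leave-one-out error is then about $1/q$ at most. Yet a new vector
lies outside the span of all the training vectors with probability at least
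$1-1/q$, and in that case every leave-one-out fit is wrong.

\begin{proposition}\label{prop:span}
Let Assumption~\ref{as:tag} hold, and put $\delta_0=a_1+a_*/q$ and
$\gamma_0=a_1+a_*(1-1/q)$. Algorithm~1 satisfies
\[
  \P(M\ge\gamma_0)\ge1-\prod_{j=1}^m(1-q^{-j})-\P(\Bin(m,\delta_0)\ge d).
\]
\end{proposition}
\noindent
The proof is in Appendix~\ref{app:span}.

\section{The number of training environments}\label{sec:size}

One can seek $(\alpha,\gamma,\eta)$-coverage by lowering the input $\delta$.
This requires more environments, because the output is all of $\mathcal Y$
once $\delta<1/(m+1)$. Let $m_p(\gamma,\eta)$ be the least $m>p$ such that
$W_{m,p}(\delta,\gamma)\le\eta$ for some $\delta\ge1/(m+1)$.

\begin{theorem}\label{thm:size}
If $m>p$ and $m\ge(p!/\eta)^{1/p}/\gamma$, then Algorithm~2 with
$\delta=1/(m+1)$ provides $(\alpha,\gamma,\eta)$-coverage for every
distribution and every $\alg$. For fixed $p$, as $(\gamma,\eta)\to(0,0)$,
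\[
  m_p(\gamma,\eta)=(1+o(1))\,\frac1\gamma\Bigl(\frac{p!}{\eta}\Bigr)^{1/p}.
\]
\end{theorem}
\noindent
The proof is in Appendix~\ref{app:size}. The jackknife-minmax thus needs
about $1/(\gamma\eta)$ environments. Split conformal at the largest of $k$
calibration scores has $\P(M\ge\gamma)\le(1-\gamma)^k$, so
$k=\lceil\log(1/\eta)/\gamma\rceil$ suffices. Duchi et al.\ found that the
minmax gives smaller sets when environments are few. For a worst-case
guarantee over many deployments, however, it is the minmax that needs more of
them. Leaving out pairs reduces the factor $1/\eta$ to $\sqrt{2/\eta}$. With
$p=\lceil\log(1/\eta)\rceil$, the first part of the theorem and Stirling's
formula give the sufficient size $(1+o(1))\log(1/\eta)/\gamma$. This matches
the size of the split conformal calibration set, while each fit uses all but
about a fraction $\gamma$ of the environments.

\section{Discussion and conclusions}

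Taking the union of the leave-one-out sets removes the jackknife+'s factor of
two and gives coverage of a whole new sample. We have seen that it also
prevents a total collapse of coverage. It does little more: for small
$\delta$ and $\gamma\le1-\delta$, Markov's inequality is asymptotically exact.
These are worst-case statements, and stable algorithms behave
better~\cite{Liang23,Amann23}. Still, one of the extremal algorithms is
ordinary selection among candidate models, and a few dozen candidates are
enough when there are a few dozen environments.

Two gaps remain. For a fixed $\delta$, we have not identified the exact limit
of $W_m(\delta,\gamma)$; we have only placed it between
$\max\{r,\sigma_q\}$ and $b$. For $p\ge2$, the bounds $r^p$ and $b^p$ agree
asymptotically when $\gamma$ is small, but they are far apart when $\gamma$
is near one. We do not know whether an algebraic construction closes that gap
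as it does for $p=1$.

\appendix

\section{Coverage proofs}\label{app:upper}

\subsection{Proof of the moment bound~\eqref{eq:moments}}

Fix $k\le p$ and consider the samples indexed by $V=[m+k]$. For $F\subset V$,
write $C^F=\alg(\{Z^l\}_{l\in F})$. For $T\subset V$ with $|T|=k$, let $t(T)$
be the threshold that Algorithm~2 computes from the $m$ samples in
$V\setminus T$. Following the terminology of~\cite{Barber21}, call $T$
\emph{strange} if
\[
  s(Z^i,C^F)>t(T)\quad\text{for all }i\in T
  \text{ and all }F\subset V\setminus T\text{ with }|F|=m-p.
\]

\paragraph{Step 1: reduction to counting.}
Given the training data, the new samples are independent. So $\E[M^k]$ is the
probability that $\wh C$ misses all of $Z^{m+1},\ldots,Z^{m+k}$. If the union
$\wh C$ misses a sample, so does each set in the union. By~\eqref{eq:score},
the set $\{m+1,\ldots,m+k\}$ is then strange. By exchangeability and the
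symmetry of $\alg$, all $k$-subsets of $V$ are equally likely to be strange.
Hence
\[
  \E[M^k]\le\E[\#\{T\text{ strange}\}]\Big/\binom{m+k}{k}.
\]

\paragraph{Step 2: all strange sets lie in one set of size at most $d+k-1$.}
Suppose a strange set exists, and let $T_0$ be one with the smallest
threshold. Let $T$ be any strange set, and let $i\in T\setminus T_0$. The set
$V\setminus(T\cup T_0)$ has at least $m-k\ge m-p$ elements, so it contains a
set $F$ of size $m-p$. Since $T$ is strange,
\[
  s(Z^i,C^F)>t(T)\ge t(T_0).
\]
Now consider the run of Algorithm~2 on $V\setminus T_0$. In that run, $C^F$
is the fit that leaves out $(V\setminus T_0)\setminus F$, a set of size $p$
containing $i$. The score $S^i$ in that run therefore exceeds $t(T_0)$. As
$t(T_0)$ is the $d$th largest score, at most $d-1$ indices have this
property. So the union of all strange sets consists of $T_0$ and at most
$d-1$ other indices.

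There are thus at most $\binom{d+k-1}{k}$ strange sets. The ratio
$\binom{d+k-1}{k}/\binom{m+k}{k}$ is the product in~\eqref{eq:moments}.
\qed

\subsection{Proof of the tail bound~\eqref{eq:nocollapse}}

For $|I|=p$, define
\[
  G_I(t)=\P\bigl(s(Z^{m+1},\wh C^{-I})\le t\bigm|Z^1,\ldots,Z^m\bigr),
  \qquad
  U_{I,i}=G_I\bigl(s(Z^i,\wh C^{-I})\bigr),\quad i\in I.
\]
The function $G_I$ depends only on the training samples outside $I$. Given
those samples, the $p$ scores $s(Z^i,\wh C^{-I})$, $i\in I$, are i.i.d.\ with
distribution function $G_I$. The variables $U_{I,i}$ are therefore
conditionally independent, and each is at most $u$ with conditional
probability at most $u$. Thus the event
$B_I=\{U_{I,i}\le1-\gamma\text{ for all }i\in I\}$ has probability at most
$(1-\gamma)^p$.

Because $\wh C$ contains $\wh C^{-I}_{\wh\tau}$, implication~\eqref{eq:score}
gives $G_I(\wh\tau)\le1-M$ for every $I$. The set
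$J=\{i\mid S^i\le\wh\tau\}$ has at least $m+1-d$ elements. If $i\in I\subset
J$, then $s(Z^i,\wh C^{-I})\le S^i\le\wh\tau$, and so
$U_{I,i}\le G_I(\wh\tau)\le1-M$. On $\{M\ge\gamma\}$, at least
$\binom{m+1-d}{p}$ of the $\binom mp$ events $B_I$ therefore occur. Markov's
inequality for their number gives~\eqref{eq:nocollapse}, which completes the
proof of Theorem~\ref{thm:p-upper}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $p=1$. Bound~\eqref{eq:moments} gives $\E[M]\le d/(m+1)\le\delta$, so
$\P(M\ge\gamma)\le\delta/\gamma$. Since $m+1-d\ge(1-\delta)(m+1)$,
bound~\eqref{eq:nocollapse} gives
$\P(M\ge\gamma)\le(1-\gamma)/(1-\delta)$. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Proposition~\ref{prop:select}}\label{app:select}

The counts $N_l=\sum_{i=1}^m\phi_l(E^i)$ are independent $\Bin(m,\gamma)$
variables, and we may take $N=\min_lN_l$. For $l\in[L]$ and
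$0\le c\le\min\{d-1,m-p\}$, define
\[
  D_{l,c}=\{N_k\ge c+p+1\text{ for all }k<l,\ \
  N_k\ge c+p\text{ for all }k>l\},
  \qquad A_{l,c}=\{N_l=c\}\cap D_{l,c}.
\]
On $A_{l,c}$, the index $l$ is the unique minimizer and the minimum is $c$.
These events are therefore disjoint.

Suppose $A_{l,c}$ occurs, and delete at most $p$ environments. The count of
candidate $l$ is then at most $c$. Every earlier candidate has count at least
$c+1$, and every later one has count at least $c$. So $\alg$ still returns
$\phi_l$. Exactly $c\le d-1$ indices are marked, and Lemma~\ref{lem:mark}
gives $M\ge\gamma$.

It remains to add up the probabilities. The event $\{N_l=c+p\}\cap D_{l,c}$
says exactly that $N=c+p$ and that $l$ is the first index attaining the
minimum. Since $N_l$ is independent of $D_{l,c}$,
\[
  \sum_{l}\P(A_{l,c})=\pi(c)\sum_l\P(D_{l,c})
  =\frac{\pi(c)}{\pi(c+p)}\,\P(N=c+p).
\]
Summing over $c$ gives~\eqref{eq:select}. \qed

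\subsection{Proof of Proposition~\ref{prop:span}}\label{app:span}

Let $D$ be the event that $v^1,\ldots,v^m$ are linearly dependent. Revealing
the vectors one at a time gives $\P(D)=1-\prod_{j=1}^m(1-q^{-j})$. On $D$,
their span is a proper subspace of $\F_q^m$ that contains each leave-one-out
span. Given the training data, all $m$ fits then equal $1$ in a new
environment with probability at least $a_1+a_*(1-1/q)=\gamma_0$. By
Lemma~\ref{lem:mark}, it is enough to show that
\begin{equation}\label{eq:manymarks}
  \P(D\text{ occurs and at least }d\text{ indices are marked})
  \le\P(\Bin(m,\delta_0)\ge d).
\end{equation}

For $c\in\F_q^m$, let
\[
  K(c)=\#\{i\mid w^i=1\}+\#\{i\mid w^i=*,\ c_i=0\}.
\]
If $\sum_ic_iv^i=0$, then each $v^i$ with $c_i\ne0$ lies in the span of the
other vectors, so at most $K(c)$ indices are marked. The event
in~\eqref{eq:manymarks} thus implies that some $c\ne0$ has $\sum_ic_iv^i=0$
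and $K(c)\ge d$. For fixed $c\ne0$, the vector $\sum_ic_iv^i$ is uniform on
$\F_q^m$ and independent of the types. By a union bound, the left side
of~\eqref{eq:manymarks} is at most
\[
  \sum_{c\in\F_q^m}q^{-m}\,\P(K(c)\ge d).
\]
This sum is the probability that $K(c)\ge d$ when $c$ is itself uniform on
$\F_q^m$ and independent of the types. For such $c$, we have
$K(c)\sim\Bin(m,a_1+a_*/q)$, which proves~\eqref{eq:manymarks}. \qed

\subsection{Proof of Theorem~\ref{thm:p-lower}}\label{app:p-lower}

As $m\to\infty$ we have $d/m\to\delta$. Markov's inequality
and~\eqref{eq:moments} with $k=p$ give
$\limsup_mW_{m,p}\le(\delta/\gamma)^p$. Bound~\eqref{eq:nocollapse} gives
$\limsup_mW_{m,p}\le((1-\gamma)/(1-\delta))^p$.

For the lower bound, let $G$ be the $\Bin(m,\gamma)$ distribution function,
and put
\[
  \rho_j:=\frac{\pi(j-1)}{\pi(j)}=\frac{j}{m+1-j}\cdot\frac{1-\gamma}{\gamma},
  \qquad j=1,\ldots,m.
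\]
These ratios increase with $j$, so
\begin{equation}\label{eq:cdf}
  G(j-1)=\sum_{i=1}^j\rho_i\pi(i)\le\rho_jG(j).
\end{equation}
Also $\rho_d\le r<1$, because $d/(m+1)\le\delta$.

Apply Proposition~\ref{prop:select} with $L=\lceil m/G(d)\rceil$. Let
$h=\lceil\sqrt m\rceil$, and take $m$ large enough that $d-h-p\ge1$. Then
\[
  \P(N>d)=(1-G(d))^L\le e^{-m},
\]
and iterating~\eqref{eq:cdf} gives
\[
  \P(N\le d-h)\le L\,G(d-h)\le L\,G(d)\,r^h\le(m+1)r^h .
\]
Hence $\P(d-h<N\le d)\to1$. Each $j$ with $d-h<j\le d$ contributes the term
$c=j-p$ to~\eqref{eq:select}, with coefficient
\[
  \frac{\pi(j-p)}{\pi(j)}=\rho_j\rho_{j-1}\cdots\rho_{j-p+1}
  \ge\rho_{d-h-p}^{\,p}.
\]
The right side tends to $r^p$, so the lower limit of~\eqref{eq:select} is at
least $r^p$. The proposition also gives the agreement of the fits. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: inequality~\eqref{eq:lower}.}
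The bound $r$ is Theorem~\ref{thm:p-lower} with $p=1$. For the bound
$\sigma_q$, we choose type probabilities with $\gamma_0=\gamma$ and
$\delta_0<\delta$. Then $\P(\Bin(m,\delta_0)\ge d)\to0$, and
Proposition~\ref{prop:span} gives the claim.

If $\gamma\le1-1/q$, take $a_1=0$, $a_*=\gamma q/(q-1)$ and $a_0=1-a_*$. Then
$\gamma_0=\gamma$, and
\[
  \delta_0=\frac{\gamma}{q-1}<\gamma b\le\delta .
\]
If $\gamma>1-1/q$, take $a_0=0$, $a_*=q(1-\gamma)$ and $a_1=1-a_*$. Then
$\gamma_0=1-a_*/q=\gamma$, and
\[
  1-\delta_0=(q-1)(1-\gamma)>\frac{1-\gamma}{b}\ge1-\delta .
\]

\paragraph{Step 2: the factor of two.}
If $b>1/2$, then $r\ge b^2>b/2$. Otherwise let $k=\lfloor1/b\rfloor+1\ge3$.
There is a prime power $q$ with $k<q\le2k-2$. For $k=3$ take $q=4$, and for
$k\ge4$ Bertrand's postulate gives a prime strictly between $k$ and $2k-2$.
Then $q-1\ge k>1/b$ and $q\le2/b$, so~\eqref{eq:lower} applies with
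$\sigma_q\ge1/q\ge b/2$.

\paragraph{Step 3: the limit~\eqref{eq:sharp}.}
The ratio in~\eqref{eq:sharp} is at most one by Theorem~\ref{thm:upper}. If
$\gamma\le\sqrt\delta$, then
$r\ge(\delta/\gamma)(1-\gamma)\ge(1-\sqrt\delta)\,b$. If
$\gamma>\sqrt\delta$, then $b<\sqrt\delta$. In that case let $q$ be the least
prime exceeding $1+1/b$. The prime number theorem gives $qb\to1$ as $b\to0$.
So $\sigma_q/b\ge1/(qb)\to1$ as $\delta\to0$, uniformly over these $\gamma$.
\qed

\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}

With $d=1$, bound~\eqref{eq:moments} gives $\E[M^p]\le p!/m^p$. Thus
$\P(M\ge\gamma)\le p!/(m\gamma)^p$. This proves the first claim and the upper
bound on $m_p$.

For the lower bound, fix $\epsilon\in(0,1)$ and suppose that
\[
  p<m\le(1-\epsilon)(p!/\eta)^{1/p}/\gamma .
\]
We show that $W_{m,p}(\delta,\gamma)>\eta$ for every $\delta\ge1/(m+1)$, once
$\gamma$ and $\eta$ are small enough in terms of $\epsilon$ and $p$. For each
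such $\delta$ and each $L$, the term $c=0$ of~\eqref{eq:select} gives
\begin{equation}\label{eq:c0}
  W_{m,p}(\delta,\gamma)\ge\frac{\pi(0)}{\pi(p)}\,\P(N=p).
\end{equation}
Choose $\theta>0$ with $e^{-1/\sqrt\theta}+\sqrt\theta+\theta\le\epsilon/2$,
and put $A=p+p/\theta$.

Suppose first that $m\gamma\le A$. With $L=1$, the right side
of~\eqref{eq:c0} is $(1-\gamma)^m$. This is at least $e^{-2A}$ when
$\gamma\le1/2$, and so it exceeds $\eta$ when $\eta$ is small.

Suppose next that $m\gamma>A$. Then $\rho_p\le p/(m\gamma-p)<\theta$,
and~\eqref{eq:cdf} gives $G(p-1)\le\theta G(p)$. With
$L=\lceil\theta^{-1/2}/G(p)\rceil$, we obtain
\[
  \P(N>p)\le e^{-1/\sqrt\theta},\qquad
  \P(N<p)\le L\,\theta\,G(p)\le\sqrt\theta+\theta .
\]
Hence $\P(N=p)\ge1-\epsilon/2$. Moreover,
\[
  \frac{\pi(0)}{\pi(p)}=\binom mp^{-1}\Bigl(\frac{1-\gamma}{\gamma}\Bigr)^p
  \ge\frac{p!\,(1-\gamma)^p}{(m\gamma)^p}
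  \ge\frac{(1-\gamma)^p}{1-\epsilon}\,\eta .
\]
The right side of~\eqref{eq:c0} therefore exceeds $\eta$ as soon as
$(1-\gamma)^p(1-\epsilon/2)>1-\epsilon$. \qed

\end{document}
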